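# How Independent Are Opinions?

Claude

*Autonomous unpublished manuscript*

## Exact causal conditions under a growing public record

**Abstract**

Dietrich and Spiekermann showed that opinions which do not cause one another are independent given their common causes, and remain so given the state unless the state is a common effect of opinions or their private causes. We remove both restrictions and let the conditioning information grow as individuals speak. For every finite causal network we prove a graded form of independence whose strength is read off the network. This strength is exactly optimal when nothing is disclosed late, and in particular for every fixed conditioning set. For problems to which individuals are exposed in a nested way, and variables with unrestricted ranges, we determine the worst-case expected conditional variance of the vote share within a factor of π/2. Under the same assumptions we obtain a necessary and sufficient causal condition for the asymptotic jury theorem.

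## 1 Introduction

How much independence is left in a group whose members influence each other? And can one tell from the causal network whether it is enough for the group to be wise?

Theorem 1 of Dietrich and Spiekermann (2012) identifies networks in which independence is perfect. If no opinion causes another, the opinions are independent given their common causes. If moreover the state is not a common effect of opinions or their private causes, they are independent given the *problem*, which consists of the common causes and the state.

Deliberating groups rarely meet these conditions. People listen to each other, and announcements report on earlier conversations while shaping later opinions. Such announcements create a dilemma. If we do not conditionalize on them, they are common causes of the later opinions. If we do, they are common effects that link the earlier ones.

We resolve the dilemma by assessing each opinion against the record as it stands when that opinion is formed. This leads to a graded independence condition (Section 2). Our general theorem gives grades that a finite network guarantees, and shows that it guarantees no others if the record discloses nothing late (Section 3). We then characterize the networks that support an asymptotic jury theorem, for problems to which exposure is nested (Section 4).

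Three special cases of the general inequality are known. Perfect independence given a fixed set is governed by d-separation (Geiger, Verma and Pearl 1990). Without conditioning, the inequality is that of Finner (1992); see Gavinsky et al. (2015) for the corresponding tail bounds and Steudel and Ay (2015) for an information-theoretic version in causal networks. If all earlier opinions are on the record, it is the usual supermartingale inequality. The first two tools combine to handle a fixed conditioning set, but we give a network where no fixed part of the record yields a vanishing error bound, while the growing record yields an exponentially small one. To our knowledge, the theorem for growing records and the resulting characterizations are new. Carey et al. (2025) study a different question about conditioning on common effects, namely which networks can be distinguished by data.

Among jury theorems for dependent voters, Peleg and Zamir (2012) give necessary and sufficient conditions on the distribution of votes, and Pivato (2017) gives sufficient conditions on covariances, with applications to social networks. Golub and Jackson (2010) characterize wise crowds by vanishing influence when beliefs are repeatedly averaged. Braha and de Aguiar (2026) analyse a specific model of peer influence, and Dietrich and List (2026) retain conditional independence while allowing non-binary judgments. Our criterion resembles Golub and Jackson's in spirit, but it involves only the graph and covers all mechanisms of belief formation.

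## 2 A graded independence condition and its causal motivation

A *causal network* is a directed acyclic graph on a finite set $V$ of random variables with values in standard Borel spaces. Among them are the state $x$ and the opinions $o_1,\dots,o_n$. A variable *causes* another if a directed path leads from the first to the second. Probabilities are *compatible* with the network if each variable is independent of its non-effects given its direct causes. A *common cause* causes at least two opinions, and a *private cause* exactly one. We write $C$ for the set of common causes.

A *record* is an increasing sequence $Z_1\subseteq\dots\subseteq Z_n$ of subsets of $V$. Opinion $o_i$ will be assessed conditional on $Z_i$. The four conditions of Dietrich and Spiekermann correspond to the constant records $\emptyset$, $\{x\}$, $C$ and $C\cup\{x\}$.

A *bet* on opinion $i$ is a non-negative function $f_i$ of $(o_i,Z_i)$ with $E[f_i\mid Z_i]\le1$. It is the return on a unit stake at odds that are at most fair given the record, or a conditional e-variable (cf. Vovk and Wang 2021). If opinions are dependent, one can profit by multiplying such bets. We measure dependence by how much the bets must be damped to prevent this. Fix weights $w=(w_1,\dots,w_n)\in(0,1]^n$.

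**Weighted Independence, WI($w$).** For all bets $f_1,\dots,f_n$,
$$E\Big[\prod_{i=1}^n f_i^{\,w_i}\Big]\le 1. \tag{1}$$

For constant records this has a familiar meaning.

**Proposition 1.** *For a constant record $Z$, WI($w$) implies that for all measurable sets $B_i$, almost surely,*
$$\Pr(o_i\in B_i\text{ for all }i\mid Z)\le\prod_i\Pr(o_i\in B_i\mid Z)^{w_i}. \tag{2}$$
*WI($1,\dots,1$) is equivalent to independence of the opinions conditional on $Z$.*

The following network shows why the record should be allowed to grow.

**The bulletin network.** Each pair of individuals $\{i,j\}$ has a conversation $c_{ij}$, caused by the state. Before individual $t$ forms her opinion, a bulletin $z_t$ appears. Its direct causes are the previous bulletin and all $c_{ij}$ with $i,j<t$. The direct causes of $o_t$ are $x$, $z_t$ and her own conversations. The natural record is $Z_t=\{x,z_1,\dots,z_t\}$.

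Here all conversations are common causes, so conditionalizing on $C$ may well fix every opinion. We would like to know how much independence there is when the conversations are left random.

## 3 The causal foundation of Weighted Independence: a general theorem

For $Z\subseteq V$ and $v\in V$, let $N_Z(v)$ consist of $v$ and all variables outside $Z$ from which a directed path leads to $v$ with no intermediate variable in $Z$.

The set $K_i$ of *sources* of individual $i$ is empty if $o_i\in Z_i$. Otherwise it is built as follows: start with $N_{Z_i}(o_i)$, and keep adding any set $N_{Z_i}(z)$, with $z\in Z_i$, that overlaps what has been collected. The starting set accounts for causes, and the additions account for conditioning on common effects. Sources are a version of the requisite nodes of Shachter (1998).

Individual $i<n$ is *open* if $o_i\in Z_{i+1}$. A *bloc* is a non-empty set of individuals who have a source in common and of whom none, except possibly the last, is open. Weights are *admissible* if
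$$w(S):=\sum_{i\in S}w_i\le1\quad\text{for every bloc }S.$$
Let $k$ be the size of the largest bloc, or $1$ if there is none. The weights $w_i=1/k$ are admissible.

A record is *timely* if it discloses nothing late, in the sense that for every $i$:

- any member of $Z_n$ that causes $o_i$, or causes a member of $Z_i$, belongs to $Z_i$;
- if $i<n$ and $o_i\in Z_n$, then $i$ is open.

All constant records are timely, as is the record of the bulletin network.

**Theorem 1.** *Consider any finite causal network and any record.*

*(a) If $w$ is admissible, WI($w$) holds for all compatible probabilities.*

*(b) If the record is timely and $w$ is not admissible, WI($w$) fails for some compatible probabilities with finite-valued variables. If the record is constant, all variables can be taken to be binary.*

Opinions may cause each other, and the state may occupy any position. Computing $k$ for two constant records recovers the theorem of Dietrich and Spiekermann and shows what is lost when its hypotheses fail.

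**Corollary.**

*(a) For the constant record $C$, every network has $k\le2$. If no opinion causes another, $k=1$.*

*(b) Suppose no opinion causes another. Let $m$ be the number of individuals $i$ such that $o_i$ or a private cause of $o_i$ causes $x$. For the constant record $C\cup\{x\}$, $k=\max(1,m)$.*

Their condition on the state is $m\le1$, which is therefore also necessary for the network to guarantee independence given the problem. For constant records, inequality (2) extends to finitely many opinions in a countable network where each variable has finitely many causes. Indeed, sources can only shrink in a finite subnetwork closed under causes, so one applies (2) along an increasing sequence of such subnetworks and uses martingale convergence.

In the bulletin network, $K_t$ consists of $o_t$ and the conversations of $t$, none of which has yet been reported. So $k=2$. By contrast, every constant record $Y\subseteq Z_n$ has $k\ge(n-1)/2$. To see this, let $z_t$ be the last bulletin in $Y$, with $t=0$ if there is none. The individuals after $t$ share the source $z_{t+1}$, and if $t\ge3$ those before $t$ share the source $z_t$.

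Two examples show that the assumptions on the record cannot be dropped.

*Part (a) needs the sets $Z_i$ to increase.* Let $n\ge3$ be odd and let $a_1,\dots,a_n$ be independent fair bits. Working modulo 2, put $z_i=\sum_{j\ne i}a_j$ and $o_i=a_i+z_i$. With $Z_i=\{z_i\}$, the source sets $\{a_i,o_i\}$ would be disjoint. Yet all opinions equal the same fair bit. This bit is independent of $(z_1,\dots,z_n)$, because flipping every $a_j$ flips it and preserves each $z_i$.

*Part (b) needs timeliness.* Take $v\to a\to o_1$ and $v\to o_2$, with $Z_1=\emptyset$ and $Z_2=\{a\}$. Then $\{1,2\}$ is a bloc, but WI($1,1$) holds because the opinions are independent given $a$.

## 4 Consequences for jury theorems

Suppose each opinion determines a vote $y_i\in\{0,1\}$. The opinion may contain more than the vote, such as reasons that are passed on to others. Let $\bar y=\frac1n\sum_i y_i$. Define the *effective size* of the group, relative to a record, by
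$$\nu=\max_{w\text{ admissible}}\ \frac{n^2}{\sum_i 1/w_i}.$$
Equal weights give $\nu\ge n/k$. On a largest bloc $S$, Cauchy–Schwarz gives $\sum_{i\in S}1/w_i\ge k^2$. Hence
$$n/k\le\nu\le(n/k)^2. \tag{3}$$

Now let $Z\subseteq V$ contain no opinion, and let $A$ consist of those members of $Z$ whose causes all lie in $Z$. Call $Z$ *public* if the individuals can be numbered so that the sets
$$Z_i=A\cup\{z\in Z: z\text{ causes }o_i\}$$
increase. We call this sequence the *own record* of $Z$. Thus, background conditions aside, any part of $Z$ that affects an individual also affects the later ones. The set $\{x\}$ is always public. So is $C\cup\{x\}$ when it contains no opinion, and so is the set consisting of the state and the bulletins.

**Theorem 2.**

*(a) For any record, any $Z\supseteq Z_n$, any compatible probabilities and any $t>0$,*
$$E\operatorname{Var}(\bar y\mid Z)\le\frac1{4\nu},\qquad \Pr\big(|\bar y-E[\bar y\mid Z]|\ge t\big)\le2e^{-\nu t^2/2}.$$

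*(b) If $Z$ is public and $\nu$ refers to its own record, there are compatible probabilities and votes, with no restriction on the ranges of the variables, for which*
$$E\operatorname{Var}(\bar y\mid Z)\ge\frac2\pi\cdot\frac1{4\nu}.$$

So, for public $Z$, the vote share in the worst case fluctuates about as much as that of $\nu$ independent voters.

To state a jury theorem, let $n$ be odd and let the state determine a correct vote. Call any set $Z\ni x$ a *problem*. Let $\bar c$ be the average over individuals of the probability of a correct vote given $Z$. The problem is *easy* when $\bar c>1/2$. Let $M$ be the event that the majority is correct. The next assumption weakens the Easy/Hard Dichotomy of Dietrich and Spiekermann.

**Margin($\delta$).** Almost surely, $|\bar c-\frac12|\ge\delta$.

A sequence of networks with problems, one for each odd $n$, *supports the jury theorem* if
$$\Pr(M)-\Pr(\text{easy})\to0$$
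for every $\delta>0$ and every sequence of compatible probabilities, votes and correct votes satisfying Margin($\delta$). Ranges of variables are unrestricted unless stated otherwise.

**Theorem 3.**

*(a) For any problem $Z$, any record with $Z_n\subseteq Z$, and any compatible probabilities satisfying Margin($\delta$),*
$$|\Pr(M)-\Pr(\text{easy})|\le2e^{-\nu\delta^2/2}.$$

*(b) A sequence of networks with public problems supports the jury theorem if and only if $k/n\to0$, where $k$ refers to their own records.*

*(c) Suppose the problem is $\{x\}$ and the state is required to be binary. Let*
$$\ell=\max_{v\ne x}\#\{i: v\in N_{\{x\}}(o_i)\}.$$
*A sequence of networks supports the jury theorem if and only if $\ell/n\to0$.*

For the problem $C\cup\{x\}$ we may use the constant record $C$ in part (a). By the Corollary, the bound is then at most $2e^{-n\delta^2/4}$ on *every* finite network. The asymptotic conclusion of Dietrich and Spiekermann's jury theorem thus needs neither of their structural assumptions. In the bulletin network the same bound holds with just the state and the bulletins as the problem.

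Part (c) concerns Condorcet's setting. It says that only causal paths bypassing the state matter, however many common causes there are and even if opinions affect the state. The criteria in (b) and (c) can differ: with arrows $c_i\to x$, $c_i\to o_i$ and $x\to o_i$ for all $i$, we have $k=n$ but $\ell=1$.

## 5 Conclusion

For timely records, the Weighted Independence guaranteed by a finite causal network is determined exactly by its blocs. For public problems, the asymptotic jury theorem is guaranteed exactly when the largest bloc is a vanishing share of the group.

These results do not say that reliability increases with each enlargement of the group. For records with late disclosure, and for problems that are not public, our upper bounds remain valid but we have no exact criterion.

## A Appendix: Proofs

**Proof of Proposition 1.** Let $H$ be the event, determined by $Z$, on which (2) fails. On $H$ all probabilities in (2) are positive. Put $f_i=1\{o_i\in B_i\}/\Pr(o_i\in B_i\mid Z)$ on $H$ and $f_i=1$ elsewhere. These bets violate (1) unless $\Pr(H)=0$.

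If all $w_i=1$, sum (2) over the $2^n$ ways of choosing each $B_i$ or its complement. Both sides sum to one, so equality holds throughout. This is conditional independence. The converse follows by conditioning on $Z$. ∎

### A.1 Sufficiency in Theorem 1

Three properties follow from the definition of $N_Z$:

- (N1) $N_Z(v)\cap Z\subseteq\{v\}$.
- (N2) $N_Z(v)$ is the union of $\{v\}$ and the sets $N_Z(a)$ for the direct causes $a\notin Z$ of $v$.
- (N3) $N_Z(v)$ depends only on which causes of $v$ belong to $Z$.

By compatibility, the joint distribution is obtained by drawing the variables in causal order, each given its direct causes. Any probability kernel into a standard Borel space can be realized by a measurable function of its argument and an independent uniform variable (Kallenberg 2002, Lemma 3.22). We may therefore assume that each $v$ is a function of its direct causes and a noise variable $u_v$, where the $u_v$ are independent. Write $u_L=(u_v)_{v\in L}$.

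**Lemma 1.** *The opinion $o_i$ is a function of $(u_{K_i},Z_i)$. Moreover, $u_{K_i}$ and $u_{V\setminus K_i}$ are independent given $Z_i$.*

*Proof.* By (N2) and induction, each $v$ is a function of $u_{N_{Z_i}(v)}$ and of its causes in $Z_i$. This gives the first claim, which is trivial if $o_i\in Z_i$.

List $Z_i$ in causal order as $z_1,\dots,z_r$. Each $N_{Z_i}(z_j)$ lies within $K_i$ or within its complement. So $z_j$ is a function of $z_1,\dots,z_{j-1}$ and just one of the two noise vectors. If the vectors are independent given $z_1,\dots,z_{j-1}$, they therefore remain independent when $z_j$ is also given. They are unconditionally independent, so induction on $j$ proves the second claim. ∎

We use the duality between product inequalities and entropy inequalities (Carlen and Cordero-Erausquin 2009), and the supermodularity underlying Shearer-type inequalities (see Madiman and Tetali 2010). The next lemma collects the standard facts.

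Call a positive function *regular* if it is bounded and bounded away from zero. Fix a regular function $g$ of $u_V$ with $Eg=1$. For a family $X$ of random variables, put
$$g_X=E[g\mid X],\qquad h(X)=E[g\log g_X].$$

**Lemma 2.**

*(i) If $X$ is a function of $Y$, then $0\le h(X)\le h(Y)$.*

*(ii) If $X$ and $Y$ are independent given $W$, then $h(X,W)+h(Y,W)\le h(X,Y,W)+h(W)$.*

*(iii) If $f$ is a regular function of $(X,W)$ with $E[f\mid W]\le1$, then $E[g\log f]\le h(X,W)-h(W)$.*

*Proof.* If $\varphi$ is a regular function of a family $T$ and $E\varphi\le1$, then
$$E[g\log\varphi]-h(T)\le E[g(\varphi/g_T-1)]=E\varphi-1\le0.$$
For (i) take $\varphi=1$ and $\varphi=g_X$. For (ii) take $\varphi=g_{X,W}\,g_{Y,W}/g_W$, which satisfies $E[\varphi\mid W]=g_W$ by conditional independence. For (iii) take $\varphi=fg_W$. ∎

**Proof of Theorem 1(a).** We may assume the bets are regular: replace $f_i$ by the bet $(1-\varepsilon)\min(f_i,1/\varepsilon)+\varepsilon$ and apply Fatou's lemma as $\varepsilon\to0$.

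Let $F=\prod_i f_i^{w_i}$ and $g=F/EF$. Put $d_i=h(o_i,Z_i)-h(Z_i)$. By Lemma 2(iii),
$$\log EF=\sum_i w_iE[g\log f_i]-E[g\log g]\le\sum_i w_id_i-h(u_V). \tag{4}$$
We construct a potential which lies between $0$ and $h(u_V)$ and rises by at least $w_id_i$ at step $i$.

Put $Z_{n+1}=Z_n$, and recall that individual $n$ is not open. For $1\le i\le n+1$, let $\lambda_i(v)$ be the sum of $w_j$ over all non-open $j<i$ with $v\in K_j$. If $i\le n$ and $v\in K_i$, these individuals together with $i$ form a bloc. Hence
$$\lambda_i(v)\le1-w_i\quad\text{for }v\in K_i. \tag{5}$$
For real $s$ and $L\subseteq V$ define
$$L_i(s)=\{v:\lambda_i(v)>s\},\qquad h_i(L)=h(u_L,Z_i),\qquad \Phi_i=\int_0^1h_i(L_i(s))\,ds.$$
By Lemma 2(i), $0\le\Phi_i\le h(u_V)$. Since the record increases, $h_{i+1}\ge h_i$. We claim that
$$\Phi_{i+1}-\Phi_i\ge w_id_i. \tag{6}$$

*Case 1: $i$ is open.* Then $L_{i+1}=L_i$. For $s\ge1-w_i$, the set $L=L_i(s)$ is disjoint from $K_i$ by (5). So $u_L$ and $o_i$ are independent given $Z_i$, by Lemma 1. Since $o_i\in Z_{i+1}$, Lemma 2 gives
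$$h_{i+1}(L)\ge h(u_L,o_i,Z_i)\ge h_i(L)+d_i.$$
For smaller $s$ use $h_{i+1}\ge h_i$. Integration gives (6).

*Case 2: $i$ is not open.* Then
$$L_{i+1}(s)=L_i(s)\cup\big(K_i\cap L_i(s-w_i)\big).$$
Put $\psi(s)=h_i(K_i\cap L_i(s))$, and consider
$$X=u_{L_i(s)\setminus K_i},\qquad Y=u_{K_i\cap L_i(s-w_i)},\qquad W=(u_{K_i\cap L_i(s)},Z_i).$$
By Lemma 1, $X$ is independent of $u_{K_i}$ given $Z_i$, and hence independent of $Y$ given $W$. As $L_i(s)\subseteq L_i(s-w_i)$, Lemma 2(ii) reads
$$h_i(L_{i+1}(s))-h_i(L_i(s))\ge\psi(s-w_i)-\psi(s).$$
Integrating over $(0,1)$ and using $h_{i+1}\ge h_i$, we obtain
$$\Phi_{i+1}-\Phi_i\ge\int_{-w_i}^0\psi(s)\,ds-\int_{1-w_i}^1\psi(s)\,ds.$$
For $s<0$ we have $L_i(s)=V$, so $\psi(s)=h(u_{K_i},Z_i)\ge h(o_i,Z_i)$ by Lemma 1. For $s\ge1-w_i$ we have $\psi(s)=h(Z_i)$ by (5). This gives (6).

Summing (6) yields $\sum_i w_id_i\le h(u_V)$. By (4), $EF\le1$. ∎

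### A.2 Necessity in Theorem 1

We let a bloc share a random key that the record does not reveal. Publishing differences of keys for this purpose is a standard device in secret key agreement (cf. Csiszár and Narayan 2004).

Fix $Z\subseteq V$, and let $\Gamma$ be the group $\mathbb Z/2\mathbb Z$ or a finite power of $\mathbb R/\mathbb Z$. Give each $a\notin Z$ an independent uniform key $b_a\in\Gamma$. For $z\in Z$, let $\Delta_z$ list the differences $b_a-b_{a'}$ for $a,a'\in N_Z(z)\setminus\{z\}$. In the *key model*, the value of a variable $v$ consists of:

- the keys of $N_Z(v)$ if $v\notin Z$, or the list $\Delta_v$ if $v\in Z$;
- the lists $\Delta_z$ for all $z\in Z$ that cause $v$.

By (N2), each variable is a function of its direct causes and its own key, if it has one. So the model is compatible with the network.

Adding one element $\gamma\in\Gamma$ to all keys preserves their joint distribution and leaves $Z$ unchanged. Suppose a $\Gamma$-valued function $\beta$ of the keys becomes $\beta+\gamma$ under every such shift. Then $(\beta+\gamma,Z)$ is distributed like $(\beta,Z)$. Averaging over $\gamma$ shows that
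$$\beta\text{ is uniform and independent of }Z. \tag{7}$$

**Lemma 3.** *Let $S$ be a bloc. Suppose that for each $i\in S$ we have $Z_i\subseteq Z$ and $o_i\notin Z$, and that any member of $Z$ which causes $o_i$ or a member of $Z_i$ belongs to $Z_i$. Then $S$ has a common source $v_S\notin Z$. For each $i\in S$, the key $b_{v_S}$ is a function of $o_i$ and the lists $\Delta_z$ of those $z\in Z_i$ that have a cause outside $Z$.*

*Proof.* By (N3), $K_i$ is built from $N_Z(o_i)$ by successively adding sets $N_Z(z)$ with $z\in Z_i$. The opinion contains the keys of $N_Z(o_i)$. When $N_Z(z)$ is first added, (N1) shows that it overlaps the earlier sets in a variable $a\notin Z$, which is a cause of $z$. The key $b_a$ and the list $\Delta_z$ determine all keys of $N_Z(z)\setminus\{z\}$. By induction, the stated data determine all keys of $K_i\setminus Z$.

Let $v$ be a common source of $S$. If $v\notin Z$, take $v_S=v$. Otherwise, by (N1), the set $N_Z(v)$ was added in building each $K_i$ with $i\in S$. As just seen, it contains a variable outside $Z$, which we take as $v_S$. ∎

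**Proof of Theorem 1(b).** Let $S$ be a bloc with $w(S)>1$.

*Timely records.* Let $j$ be the last member of $S$ and put $Z=Z_j$. Then $o_j\notin Z$ because $K_j\neq\emptyset$. The other members are not open, so by timeliness their opinions are also outside $Z$. Timeliness gives the remaining hypothesis of Lemma 3.

Use the key model with $\Gamma=\mathbb Z/2\mathbb Z$. Put $f_i=2\cdot1\{b_{v_S}=0\}$ for $i\in S$ and $f_i=1$ otherwise. These are bets, by Lemma 3 and (7). But $E\prod_i f_i^{w_i}=2^{w(S)-1}>1$.

*A constant record $Z$, with binary variables.* Partition $V$ into clusters by merging overlapping sets $N_Z(z)$, $z\in Z$, and leaving all other variables as singletons. For $i\in S$, $K_i$ is the union of the clusters that meet $N_Z(o_i)$. So some cluster $B$ meets all these sets, and by (N1) it meets them in $B^\circ=B\setminus Z$.

Call the direct causes of a variable that lie outside $Z$ its *free parents*. Let the variables of $Z\setminus B$ be constantly $1$. Let each variable outside $B\cup Z$ be the maximum of its free parents, or $0$ if it has none. Then, whenever all variables of $B^\circ$ take the same value, all opinions in $S$ take that value.

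If $B\cap Z=\emptyset$, then $B$ is a single variable, which we make a fair bit.

Otherwise, $B^\circ$ contains the free parents of all members of $B$. Let $R$ be the set of members of $B^\circ$ without free parents. For $z\in B\cap Z$ put $R_z=R\cap N_Z(z)$. Let $q_r\ge1$ be the number of these $z$ with $r\in R_z$, and put $e_z=\sum_{r\in R_z}1/q_r$. For $0<\varepsilon<1$, specify that:

- the members of $R$ are independent, each equal to $1$ with probability $\varepsilon/(1+\varepsilon)$;
- every other member of $B^\circ$ is the minimum of its free parents;
- each $z\in B\cap Z$ equals $1$ with probability $1$ if all its free parents equal $1$, and with probability $\varepsilon^{e_z}$ otherwise.

Let $H$ be the event that all members of $Z$ equal $1$. It has positive probability. Given $H$, the probability that $T\subseteq R$ is the set of members of $R$ equal to $1$ is proportional to $\varepsilon^{e(T)}$, where
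$$e(T)=|T|-\sum_{z:R_z\subseteq T}e_z=\sum_{r\in T}\Big(1-\frac{\#\{z:r\in R_z\subseteq T\}}{q_r}\Big)\ge0.$$
Equality holds exactly when each $R_z$ that meets $T$ lies within $T$. Overlapping sets $N_Z(z)$ and $N_Z(z')$ in $B$ share a member of $R$, as one sees by following free parents backwards. Since $B$ is a cluster, $e(T)=0$ therefore holds exactly for $T=\emptyset$ and $T=R$.

In both constructions, conditional on $H$ and as $\varepsilon\to0$, the opinions in $S$ are all $1$ or all $0$, each with probability tending to $1/2$. Inequality (2) would give $1/2\le2^{-w(S)}$ in the limit, which is false. So WI($w$) fails for small $\varepsilon$. ∎

**Proof of the Corollary.** Every cause of a member of $C$ lies in $C$. So $N_C(z)=\{z\}$ for $z\in C$, and for the record $C$ each non-empty $K_i$ consists of $o_i$ and its causes outside $C$. A variable outside $C$ causes at most one opinion and is identical to at most one. Hence $k\le2$. If no opinion causes another, no variable does both, and $k=1$. This proves (a).

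For (b), no opinion lies in $C$, and the sets $P_i=N_C(o_i)$ are disjoint. If $x\in C$, then $m=0$ and (a) applies. If $x\in P_j$ for some $j$, all causes of $x$ lie in $C\cup P_j$. Then $m\le1$ and $K_i\subseteq P_i$ for all $i$, so $k=1$.

Otherwise $x$ causes no opinion. Let $Q$ consist of $x$ and its causes outside $C$. Then $K_i=P_i\cup Q$ for the $m$ individuals whose $P_i$ meets $Q$, and $K_i=P_i$ for the others. Nobody is open, so $k=\max(1,m)$. ∎

### A.3 The jury theorems

**Proof of Theorem 2.** Choose admissible weights with $\sum_i1/w_i=n^2/\nu$. The optimum is attained because this sum diverges as any weight tends to zero.

(a) Put $p_i=E[y_i\mid Z_i]$. Hoeffding's (1963) lemma states that $Ee^{s(Y-EY)}\le e^{s^2/8}$ for $Y\in[0,1]$. Applied conditionally, it shows that
$$f_i=\exp\Big(\frac{\theta(y_i-p_i)}{nw_i}-\frac{\theta^2}{8n^2w_i^2}\Big)$$
is a bet for each real $\theta$. With $D=\frac1n\sum_i(y_i-p_i)$, Theorem 1(a) gives
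$$Ee^{\theta D}\le e^{\theta^2/(8\nu)}.$$
Since $ED=0$, expansion at $\theta=0$ gives $ED^2\le1/(4\nu)$. Each $p_i$ is a function of $Z$, so
$$\bar y-E[\bar y\mid Z]=D-E[D\mid Z].$$
The variance bound follows. By the Cauchy–Schwarz and Jensen inequalities,
$$Ee^{\theta(D-E[D\mid Z])}\le(Ee^{2\theta D})^{1/2}(Ee^{-2\theta D})^{1/2}\le e^{\theta^2/(2\nu)}.$$
Markov's inequality with $\theta=\pm\nu t$ gives the tail bound.

(b) As $Z$ contains no opinion, every singleton is a bloc. So $w$ minimizes $\sum_i1/w_i$ over positive vectors subject only to the linear constraints $w(S)\le1$. The Karush–Kuhn–Tucker conditions provide numbers $\mu_S\ge0$, indexed by blocs, with
$$\sum_{S\ni i}\mu_S=w_i^{-2},\qquad \mu_S=0\text{ unless }w(S)=1.$$

Use the key model for $Z$, where $\Gamma$ has one coordinate $\mathbb R/\mathbb Z$ for each bloc. Every bloc satisfies the hypotheses of Lemma 3, because $A$ is closed under causes and $Z_i$ contains all causes of $o_i$ in $Z$. A member of $Z_i$ with a cause outside $Z$ is not in $A$. It therefore causes $o_i$, and its list is part of $o_i$. Hence $b_{v_S}$ is a function of $o_i$ alone whenever $i\in S$.

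Let $\beta_S$ be coordinate $S$ of $b_{v_S}$. By (7), the vector $(\beta_S)_S$ is uniform and independent of $Z$. Transform each $\beta_S$ into a standard normal variable $\xi_S$, and put
$$\eta_i=w_i\sum_{S\ni i}\sqrt{\mu_S}\,\xi_S,\qquad y_i=1\{\eta_i>0\}.$$
Each $y_i$ is a function of $o_i$, and the votes are jointly independent of $Z$. The $\eta_i$ are jointly normal with unit variances and correlations $\rho_{ij}\ge0$. Moreover,
$$\sum_{i,j}\rho_{ij}=\sum_S\mu_Sw(S)^2=\sum_S\mu_Sw(S)=\sum_i\frac1{w_i}=\frac{n^2}\nu.$$
We conclude by Gaussian sign rounding, as in Nesterov (1998). Sheppard's formula gives $\operatorname{Cov}(y_i,y_j)=\arcsin(\rho_{ij})/(2\pi)\ge\rho_{ij}/(2\pi)$. So $\operatorname{Var}(\bar y\mid Z)\ge1/(2\pi\nu)$. ∎

**Proof of Theorem 3.** Since $x\in Z$, the share of correct votes differs from $\bar c$ by $\pm(\bar y-E[\bar y\mid Z])$. Under Margin($\delta$), this difference has size at least $\delta$ whenever exactly one of the events $M$ and 'easy' occurs. Hence
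$$|\Pr(M)-\Pr(\text{easy})|\le\Pr\big(|\bar y-E[\bar y\mid Z]|\ge\delta\big). \tag{8}$$
Theorem 2(a) now gives (a). Together with (3), it gives sufficiency in (b).

*Necessity in (b).* Suppose $k\ge\alpha n$ for infinitely many $n$, where $0<\alpha<1$. Put $p=\frac12+\frac\alpha4$. For each $n$ take a largest bloc $S$ and the key model with $\Gamma=\mathbb R/\mathbb Z$, identified with $[0,1)$.

As in the preceding proof, $b_{v_S}$ is a function of each opinion in $S$. Let the members of $S$ vote $1$ exactly when $b_{v_S}<p$. Append to every other opinion an independent bit, equal to $1$ with probability $p$, as its vote. Append to the state an independent bit, equal to $1$ with probability $3/4$, as the correct vote.

The votes are jointly independent of $Z$, and each equals $1$ with probability $p$. So Margin($\alpha/4$) holds and $\Pr(\text{easy})=3/4$.

Now let $k\ge\alpha n$. With probability $1-p\ge1/4$ the whole bloc votes $0$. Given this, the expectation of $\bar y$ is at most $p(1-\alpha)\le\frac12-\frac\alpha4$. By Markov's inequality, $\bar y<\frac12$ then has conditional probability at least $\alpha/2$. Therefore
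$$\Pr(M)=\tfrac34-\tfrac12\Pr(\bar y<\tfrac12)\le\Pr(\text{easy})-\tfrac{\alpha}{16}, \tag{9}$$
and the jury theorem is not supported.

*Sufficiency in (c).* For $j\in\{0,1\}$, recompute all variables from the same noise with the state replaced by the constant $j$. Let $\bar y^{\,j}$ be the resulting vote share. The recomputed variables are compatible with the network in which all arrows at $x$ are deleted. For the empty record, the largest bloc of that network has size $\ell$. By Theorem 2(a) and (3), $\operatorname{Var}\bar y^{\,j}\le\ell/(4n)$.

On the event $x=j$ we have $\bar y=\bar y^{\,j}$. Since conditional expectation minimizes mean squared error,
$$E\operatorname{Var}(\bar y\mid x)\le\sum_{j=0}^1E\big[(\bar y^{\,j}-E\bar y^{\,j})^2\,1\{x=j\}\big]\le\frac{\ell}{2n}.$$
By Chebyshev's inequality, the right side of (8) is at most $\ell/(2n\delta^2)$, which tends to zero.

*Necessity in (c).* Suppose $\ell\ge\alpha n$ infinitely often, and define $p$ as above. Choose $v$ attaining $\ell$ and make it a bit equal to $1$ with probability $p$. Let every $a\ne x$ with $v\in N_{\{x\}}(a)$ copy $v$, which is possible by (N2). Make all remaining variables independent bits, equal to $1$ with probability $3/4$ in the case of the state and $p$ otherwise. Identify votes with opinions and the correct vote with the state. The calculation leading to (9) applies with $S=\{i:v\in N_{\{x\}}(o_i)\}$. ∎
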